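# The Cost of Testing the Reliability of Conditional Sequence Models from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional sequence model can usually be sampled from, but the distribution that it predicts cannot be inspected. We determine, up to logarithmic factors, the smallest unreliability that can be detected from $N$ held-out pairs and $T$ draws from the model. The answer depends on the intrinsic dimension $d$ of the model's predictions, and not on the alphabet or the sequence length. It also depends on how the draws are allocated. Detecting an error $\varepsilon$ takes $\varepsilon^{-a}$ draws, where $a=\max\{4,2(d+3)/3\}$ if every input receives the same number of draws, $a=2(d+2)^2/(3d+4)$ for the best allocation fixed in advance, and $a=\max\{2,2(d+1)/3\}$ for the best adaptive allocation. The last exponent is that of a tester who sees the predictions exactly, in dimension $d+1$. In particular, when $d\le2$, polylogarithmically many draws per input on average are as useful as exact predictions. Our tests control their level for every reliable model and do not need to know $d$.

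## 1. Introduction

Generative models of sequences guide costly decisions, such as which proteins to synthesize. Before trusting one, a practitioner would like to know whether it is *reliable*: whether, among the inputs on which it makes a given prediction, the real sequences follow that prediction.

Glaser et al. (2024) introduced a kernel criterion for this property, the ACMMD–Rel, together with a test that only needs samples from the model. Their procedure draws $R$ sequences for each of $N$ held-out inputs and uses them to estimate distances between predictions. They prove that the test has the correct level, and that the estimator is consistent when $N$ and $R$ both grow.

These guarantees leave open how to plan an evaluation and what to conclude when it finds nothing. Held-out data are scarce, and each draw costs a run of the model. One therefore needs to know which errors *any* procedure could have detected with the same resources, and whether spreading the draws evenly is a good way to spend them.

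**Contributions.** We answer both questions up to logarithmic factors.

- We obtain the minimax detection threshold as a joint function of $N$ and $T$, for uniform, non-adaptive and adaptive allocations (Theorem 3.1). The three designs have different exponents in every dimension.
- We construct tests that attain these thresholds. The adaptive one abandons most inputs after a few draws, while keeping together the inputs that have similar predictions.
- We prove matching lower bounds, which hold for every characteristic sequence kernel and even when the null model is perfectly accurate.
- For finitely many outcomes, the same rates govern the distance to the nearest reliable predictor. For a binary black-box model, the number of draws needed falls from $\varepsilon^{-4}$ to $\varepsilon^{-18/7}$ to $\varepsilon^{-2}$ across the three designs.

## 2. Problem Setting

Let $\mathcal Y$ be a countable set of sequences, and let $k_{\mathcal Y}$ be a kernel on it with RKHS $\mathcal H$. We write $\phi(y)=k_{\mathcal Y}(y,\cdot)$ and assume $\|\phi(y)\|\le1$. The data are pairs $(X,Y)\sim\mathbb P$. The model maps $x$ to a distribution $Q_{|x}$ on $\mathcal Y$, and we denote the embedded prediction by
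$$\mu=\mathbb E_{\tilde Y\sim Q_{|X}}\,\phi(\tilde Y).$$
The model is *reliable* if $\mathbb P(Y\in\cdot\mid Q_{|X})=Q_{|X}$ almost surely.

**Measuring unreliability.** We use a criterion that does not depend on a bandwidth.

**Definition 2.1 (Smooth reliability error).** Let
$$\Delta=\sup_f\ \mathbb E\langle f(\mu),\phi(Y)-\mu\rangle,$$
where $f:\mathcal H\to\mathcal H$ ranges over the $1$-Lipschitz maps with $\|f\|\le1$.

This is the smooth calibration error of Kakade and Foster (2008), applied to mean embeddings. It is at most $2$ and vanishes for reliable models. If $k_{\mathcal Y}$ is characteristic, it vanishes only for them, because $\Delta=0$ forces $\mathbb E[\phi(Y)\mid\mu]=\mu$.

The ACMMD–Rel with the exponentiated MMD kernel of bandwidth $\sigma$ is the same supremum over an RKHS ball. The elements of that ball are bounded by $1$ and are $1/\sigma$-Lipschitz, so
$$\min(1,\sigma)\cdot\text{ACMMD–Rel}\le\Delta\qquad\text{for every }\sigma>0 .$$
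A guarantee of power in terms of $\Delta$ thus covers all bandwidths at once.

**Definition 2.2 (Dimension).** The predictions are *$(A,d)$-dimensional* if $\mu$ lies almost surely in a subset $S$ of the unit ball with the following property. For all $0<h\le r$ and $z\in S$, the set $S\cap B(z,r)$ is covered by $A(r/h)^d$ balls of radius $h$.

The set $S$ is unknown. A mixture of $d+1$ fixed sequence distributions with input-dependent weights qualifies, with $A=3^d$. So does any $d$-parameter family whose embedding is bi-Lipschitz. No density or smoothness is assumed.

**Allocating the draws.** A test receives $N$ i.i.d. pairs $(X_a,Y_a)$ and may request $T\ge N$ independent draws in total from the distributions $Q_{|X_a}$. As in the ACMMD–Rel test, it uses $X_a$ only to call the sampler. It may be randomized. We distinguish three designs.

- *Uniform:* each input receives $\lfloor T/N\rfloor$ draws.
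- *Non-adaptive:* the number of draws for each input is chosen before anything is observed.
- *Adaptive:* each request may depend on all the $Y_a$ and all earlier draws.

For each design, let $\varepsilon^*(N,T)$ be the infimum of the $\varepsilon$ for which some test has both of the following properties:

1. it rejects every reliable model with probability at most $0.05$;
2. it rejects with probability at least $0.8$ whenever the predictions are $(A,d)$-dimensional and $\Delta\ge\varepsilon$.

## 3. Minimax Rates for Testing Reliability

Define $r_0=\max\{N^{-1/2},\,N^{-3/(2d)}\}$ and
$$
\begin{aligned}
r_{\rm unif}&=\max\big\{r_0,\ (N/T)^{1/2}\big\},\\
r_{\rm non}&=\max\big\{r_0,\ (NT^2)^{-\frac1{2d+4}},\ T^{-\frac{3d+4}{2(d+2)^2}}\big\},\\
r_{\rm ad}&=\max\big\{r_0,\ (N^2T)^{-\frac1{2d+2}}\big\}.
\end{aligned}
$$

**Theorem 3.1.** Let $d\ge1$ be an integer, $A\ge3^d$ and $T\ge N\ge2$. For each of the three designs, with $r$ the corresponding rate:

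(i) We have $\varepsilon^*(N,T)\le C(\log N)^Cr$, where $C$ depends only on $A$ and $d$. For large $N$, this is achieved by the tests of Section 4, which do not depend on $A$, $d$ or $S$.

(ii) If $d+1$ sequences have affinely independent features $\phi(y)$, then $\varepsilon^*(N,T)\ge c\,r/(\log N)^3$, where $c>0$ depends only on $d$ and these features. The bound with $r=r_0$ holds even if each $Q_{|X_a}$ is revealed to the test.

Parts (i) and (ii) are proved in Appendices B and C. For a characteristic kernel, any $d+1$ distinct sequences satisfy the hypothesis of (ii). Some assumption like Definition 2.2 is therefore unavoidable: when $\mathcal Y$ is infinite, letting $d$ grow rules out every polynomial rate.

Optimizing over $N\le T$ gives the cost of an evaluation.

**Corollary 3.2.** Under the hypothesis of Theorem 3.1(ii), and up to powers of $\log(1/\varepsilon)$, the least budget $T$ that detects $\Delta\ge\varepsilon$ is $\varepsilon^{-a}$, with $a$ as below. The first row gives the least $N$ when the predictions are revealed.

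| Design | Exponent $a$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|---|
| Exact predictions | $\max\{2,\ 2d/3\}$ | $2$ | $2$ | $2$ | $8/3$ |
| Adaptive | $\max\{2,\ 2(d+1)/3\}$ | $2$ | $2$ | $8/3$ | $10/3$ |
| Non-adaptive | $2(d+2)^2/(3d+4)$ | $18/7$ | $16/5$ | $50/13$ | $9/2$ |
| Uniform | $\max\{4,\ 2(d+3)/3\}$ | $4$ | $4$ | $4$ | $14/3$ |

Hiding the predictions behind a sampler thus costs an adaptive test exactly one dimension. The theorem also gives the exchange rate between the two resources. When the term $(N^2T)^{-1/(2d+2)}$ dominates, twice the held-out data replaces four times the draws, up to logarithmic factors.

## 4. Testing Reliability with Screening

Set $\Lambda=\lceil\log^2N\rceil$ and $J=\lceil\log_2N\rceil$. For each input, we use one draw $\tilde Y$ to form the residual
$$Z=\phi(Y)-\phi(\tilde Y).$$
All other draws are called *auxiliary*. For $0\le j\le J$, let $\hat\mu_j$ be the mean feature of the first $R_j=\Lambda^74^j$ auxiliary draws.

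**Hashing the predictions.** Let $G:\mathcal H\to\mathbb R^\Lambda$ and $G':\mathcal H\to\mathbb R^2$ have independent isonormal Gaussian coordinates. In practice, each coordinate is a Gaussian process on $\mathcal Y$ with covariance $k_{\mathcal Y}$, and its value at $\hat\mu_j$ is an average over the draws. Let $\tau$ be uniform on $[0,1]^\Lambda$. We define
$$c_j=\lfloor2^j(G\hat\mu_j+\tau)\rfloor\in\mathbb Z^\Lambda,\qquad c_{-1}=0,\qquad V_j=(c_{j-1},c_j),$$
and call $V_j$ the *key* of the input at level $j$.

### 4.1 A weighted collision test

Consider a key $V$ and a coarser key $W$ that is a function of $V$. Draw $\mathrm{Poisson}(m)$ pilot copies of $W$. Give each key $v$ the weight $\omega_v=1/(1+a_v)$, where $a_v$ counts the pilot copies equal to the coarse key of $v$. Then draw $\mathrm{Poisson}(n)$ copies of $(V,Z)$ and compute
$$U=\sum_{a\ne b}\omega_{V_a}\mathbf 1\{V_a=V_b\}\langle Z_a,Z_b\rangle,\qquad \hat\sigma^2=\sum_{a\ne b}\omega_{V_a}^2\mathbf 1\{V_a=V_b\}.$$
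The test rejects if $U>17\Lambda\hat\sigma$. The statistic $U$ has the form of an ACMMD–Rel estimate, with a kernel on predictions that discounts crowded regions.

**Lemma 4.1.** Suppose that $V$ takes at most $M$ values. Let $F(w)$ be the number of them with coarse key $w$. Put $F=\mathbb EF(W)$ and $\mathcal E=\mathbb E\|\mathbb E[Z\mid V]\|$. There is an absolute constant $C_0$ such that the test rejects with probability at least $0.9$ if
$$n\sqrt m\,\mathcal E^2\ge C_0\Lambda(M+mF).$$

### 4.2 Screening

Locating one prediction to precision $s$ costs about $s^{-2}$ draws. Finding a *second* input that agrees with it to precision $s$ in two random directions turns out to cost no more, up to logarithmic factors.

Let $u_l=G'\hat\mu_l$. The *column* of an input at level $i$ is the square of the grid $2^{-i}\mathbb Z^2$ that contains $u_i$. We take one input as an *anchor* and screen fresh inputs against its column.

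> **Algorithm 1: Screening an input against a column with centre $a$**
>
> For $l=0,\dots,i$: extend the auxiliary sample to $R_l$ draws, and discard the input if $\|u_l-a\|_\infty>2^{-l}$.
>
> Accept the input if it was not discarded and $u_i$ lies in the column.

**Lemma 4.2.** Fix $G'$. Suppose that the inputs, with their draws, are i.i.d. from any law under which $\|G'\mu\|_\infty\le\Lambda$ and $\|u_l-G'\mu\|_\infty\le2^{-l}/4$ for all $l\le i$. Then the accepted inputs are i.i.d. from the conditional law given the anchor's column. Averaged over the anchor, each acceptance costs $O(\Lambda^24^i)$ inputs and $O((\Lambda^2+i)R_i)$ draws in expectation.

The reason is that each level multiplies the cost per input by four and divides the area under consideration by four. Within a column, a problem of dimension $d\ge2$ behaves like one of dimension $d-2$.

### 4.3 The three tests

We use two kinds of runs. The levels satisfy $0\le l,i\le j\le J$, and $L,n,m$ range over $\{1,2,4,\dots,2^J\}$.

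- A *plain run* $(j,l,n,m)$ applies the collision test with $W=c_l$ and $V=(c_l,V_j)$. Pilot inputs receive $R_l$ draws and the others receive $R_j+1$.
- A *screened run* $(j,i,L,n,m)$ repeats the following $L$ times. It takes a fresh anchor, collects inputs from its level-$i$ column with Algorithm 1, and applies the collision test to them with $V=W=V_j$.

The adaptive test performs all screened runs. The non-adaptive test performs all plain runs. The uniform test performs the plain runs with $l=j$ and $R_j+1\le T/N$.

Each test has at most $\Pi=(J+1)^5$ runs. Each run gets its own $\lfloor N/\Pi\rfloor$ inputs and $\lfloor T/\Pi\rfloor$ draws, and is ignored if it needs more. The test rejects if any collision test in a completed run rejects.

**Proposition 4.3.** Each of the three tests rejects a reliable model with probability at most $2N\Pi e^{-\Lambda}$. This requires no assumption on the dimension, and the bound is below $0.05$ once $N$ exceeds an absolute constant.

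The results of this section are proved in Appendix A.

## 5. Related Work

**Calibration tests with visible predictions.** Kernel calibration tests were developed by Widmann et al. (2019, 2021). Błasiok et al. (2023) related the smooth calibration error to the distance to calibration for binary outcomes, and Gopalan et al. (2026) study both through the earth mover's distance. Hu et al. (2024) test binary calibration optimally with $\varepsilon^{-2}$ samples. Gopalan et al. (2024) show that $k$ outcomes require $e^{\Omega(k)}$ samples. Lee et al. (2023) obtain minimax rates under Hölder smoothness. All of these assume that the predictions are observed.

**Restricted access.** The closest work is Glaser et al. (2024), whose residuals and swap symmetry we use. Wang et al. (2026) evaluate calibration from repeated answers of a language model, and Plaud et al. (2026) do so from threshold queries. We know of no earlier minimax comparison of allocation designs for testing calibration.

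**Distribution testing.** The exponent $2d/3$ in $r_0$ is that of closeness testing in earth mover's distance (Do Ba et al., 2011), so we claim little novelty for the first row of Corollary 3.2. We also borrow several techniques:

- randomly shifted multiscale grids (Indyk and Thaper, 2003);
- pilot weights, a variant of the flattening of Diakonikolas and Kane (2016);
- Levin's strategy of trying all signal strengths (see Goldreich, 2014);
- heavy decoys that hide light elements (Batu et al., 2000; Valiant, 2011);
- moment matching for populations of coins (Tian et al., 2017; Vinayak et al., 2019).

Early discarding is standard in searches among coins (Chandrasekaran and Karp, 2014; Lee and Valiant, 2021). Our count of the keys in a column is a discrete form of the slicing argument of Marstrand (1954). The new ingredients are the screening bound for arbitrary laws, the use of cheap inputs as pilots for expensive ones, and lower bounds showing that neither can be improved.

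## 6. Case Study: Finitely Many Outcomes

Suppose that the model chooses among $k$ answers, as a language model does on a multiple-choice question. Take $k_{\mathcal Y}(y,y')=\mathbf 1\{y=y'\}$, so that $\mu=Q_{|X}$. The predictions are then automatically $(3^d,d)$-dimensional with $d=k-1$.

The *distance to calibration* is $\mathrm{dCE}=\inf\mathbb E\|Q'-Q_{|X}\|_1$. The infimum is over random distributions $Q'$, defined jointly with $(Q_{|X},Y)$, that satisfy $\mathbb P(Y\in\cdot\mid Q')=Q'$. Appendix D records the standard comparison
$$\Delta/3\le\mathrm{dCE}\le5k\Delta .$$

**Corollary 6.1.** Fix $k\ge2$, and consider distinguishing a calibrated $k$-class model from one with $\mathrm{dCE}\ge\varepsilon$, given only samples from it. Up to logarithmic factors, the necessary and sufficient budget is $\varepsilon^{-\max\{2,\,2k/3\}}$ for adaptive tests, $\varepsilon^{-2(k+1)^2/(3k+1)}$ for non-adaptive tests, and $\varepsilon^{-\max\{4,\,2(k+2)/3\}}$ for uniform tests.

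## 7. Discussion

With $R$ draws for every input, no test can resolve all errors much below $R^{-1/2}$ unless it has superpolynomially many held-out pairs in $R$. The same total budget goes polynomially further when it is concentrated on inputs whose predictions resemble each other, and Theorem 3.1 says how much further.

The logarithmic factors in our upper bounds are large and were not optimized, and we report no experiments. The tests are meant to establish the rates and would need tuning before use. We have not measured the dimension of the predictions of any protein model. Our lower bounds also do not cover procedures that inspect the inputs, evaluate likelihoods, or sample the model on unlabelled inputs. Determining what each of these adds is a natural next step.

## Impact Statement

Our results quantify how much assurance a sample-based evaluation can give. In particular, they show that a model with high-dimensional predictions can be unreliable and still pass every test of this kind at a feasible budget.

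---

# Supplementary Material

Throughout, we imagine that an infinite sequence of draws is generated in advance for each input. The *record* of an input consists of its prediction, its real sequence $Y$ and these draws.

## A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

Write $p_v=\mathbb P(V=v)$, $b_v=\mathbb E[Z\mid V=v]$ and $q_w=\mathbb P(W=w)$. Given the pilot sample, $U$ and $\hat\sigma^2$ have means
$$u=n^2\sum_v\omega_vp_v^2\|b_v\|^2,\qquad s^2=n^2\sum_v\omega_v^2p_v^2 .$$

Consider the sum of a symmetric function $\kappa$ over ordered pairs of distinct points in a $\mathrm{Poisson}(n)$ sample. By the Mecke formula, its variance is
$$2n^2\,\mathbb E\kappa(\xi,\xi')^2+4n^3\,\mathbb E\big(\mathbb E[\kappa(\xi,\xi')\mid\xi]\big)^2 .$$
Since $\|Z\|\le2$ and $n\omega_vp_v\le s$, the conditional variance of $U$ is at most
$$32s^2+16n^3\sum_v\omega_v^2p_v^3\|b_v\|^2\le32s^2+16su. \tag{1}$$

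Cauchy–Schwarz gives $u\ge n^2\mathcal E^2/\sum_v\omega_v^{-1}$, and we have $\mathbb E\sum_v\omega_v^{-1}\le M+mF$. If $v$ has coarse key $w$, then $\mathbb E\omega_v^2\le\mathbb E\omega_v\le1/(mq_w)$. The $p_v^2$ with coarse key $w$ sum to at most $q_w^2$, so $\mathbb Es^2\le n^2/m$.

By Markov's inequality, with probability at least $0.98$,
$$u\ge\frac{n^2\mathcal E^2}{100(M+mF)}\quad\text{and}\quad s\le\frac{10n}{\sqrt m}.$$
On this event $u\ge C_0\Lambda s/1000$. We also have $\hat\sigma\le10s$ with conditional probability at least $0.99$. For $C_0$ large, (1) and Chebyshev's inequality give $U\ge u/2>170\Lambda s$ with conditional probability at least $0.99$. ∎

### A.2 Proof of Lemma 4.2

An input in the column with centre $a$ satisfies
$$\|u_l-a\|_\infty\le\tfrac14 2^{-l}+\tfrac142^{-i}+\tfrac122^{-i}\le2^{-l}.$$
It is therefore never discarded, and Algorithm 1 is exact rejection sampling.

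Let $\pi_a$ be the probability of column $a$, and let $w_a$ be the expected cost of screening one input against it. By Wald's identity, an acceptance costs $w_a/\pi_a$ in expectation. The anchor lies in column $a$ with probability $\pi_a$, so the average cost is $\sum_{a:\pi_a>0}w_a$.

There are $O(\Lambda^24^i)$ such columns. This bounds the number of inputs, and it bounds the contribution of level $0$ by $O(\Lambda^2R_i)$ draws. For $l\ge1$, a given record reaches level $l$ only against centres with $\|u_{l-1}-a\|_\infty\le2\cdot2^{-l}$. There are at most $25\cdot4^{i-l}$ of these, so level $l$ contributes at most $25\cdot4^{i-l}R_l=25R_i$ draws. ∎

### A.3 Proof of Proposition 4.3

Condition on all predictions, all auxiliary draws and the internal randomness of the test. This determines the selected inputs, the keys, the weights and which runs are completed. By reliability, the $Y$ and $\tilde Y$ of each input remain i.i.d. from its prediction. The residuals are therefore independent and symmetric, and we may multiply them by independent Rademacher signs without changing their law.

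As a function of the signs, each $U$ is a polynomial of degree two with $L^2$ norm at most $\sqrt{32}\,\hat\sigma$. Bonami's inequality states that $\|U\|_p\le(p-1)\|U\|_2$ for such polynomials and $p\ge2$ (O'Donnell, 2014, Theorem 9.21). Taking $p=\Lambda$ gives
$$\mathbb P(U>17\Lambda\hat\sigma)\le(\sqrt{32}/17)^\Lambda\le e^{-\Lambda}.$$
There are at most $2N\Pi$ collision tests, and a union bound concludes. ∎

## B. Proof of Theorem 3.1(i)

Since $\Delta\le2$, we may assume that $N$ is large in terms of $A$ and $d$. In this appendix, $\lesssim$ hides a factor $C\Lambda^C$ with $C=C(A,d)$. We assume $\Delta\ge\varepsilon=\Lambda^{C'}r$, where $C'$ is chosen last, and bound the power. Note that $N^{-1/2}\le\varepsilon\le2$.

### B.1 Good records

Put $\rho_j=2^{-j}\Lambda^{-3}$. Let $S_j$ be a maximal $\rho_j$-separated subset of $S$, and let $z_j$ be a point of $S_j$ nearest to $\mu$. Covering by balls of radius $\rho_j/3$ shows that, for $z\in S$ and $t\ge2^{-j}$,
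$$|S_j\cap B(z,t)|\lesssim(2^jt)^d. \tag{2}$$

Call a record *good* if the following hold for every $j\le J$:

- $\|\hat\mu_j-\mu\|\le\rho_j$;
- each coordinate $g$ of $G$ and $G'$ satisfies $|g(v)|\le\Lambda\|v\|$ for $v\in\{\mu,\ \hat\mu_j-\mu,\ z_j-\mu\}$.

For a good record,
$$|g(\hat\mu_j-\mu)|\le2^{-j}\Lambda^{-2}\quad\text{and}\quad|g(z_j-\mu)|\le2^{-j}\Lambda^{-2}. \tag{3}$$

We have $\mathbb E\|\hat\mu_j-\mu\|\le R_j^{-1/2}\le\rho_j/2$, so McDiarmid's inequality gives $\mathbb P(\|\hat\mu_j-\mu\|>\rho_j)\le e^{-\Lambda/8}$. Together with Gaussian tail bounds, this shows that a record is bad with probability at most $N^{-3}$. Hence, with probability $1-o(1)$ over $(G,G')$:

**(a)** the conditional probability of a bad record is at most $N^{-2}$;

**(b)** $\|z-z'\|\le\|G(z-z')\|_\infty$ for all $j\le J$ and $z,z'\in S_j$.

Indeed, (a) follows from Markov's inequality. For (b), each of the polynomially many pairs fails with probability at most $0.7^\Lambda$. By (b) and (3),
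$$\text{two good records with the same }c_j\text{ satisfy }\|\mu-\mu'\|\le2\cdot2^{-j}. \tag{4}$$

### B.2 Counting keys

Fix $l\le j$ and $z\in S_j$. Let $b(z)$ count the coordinates of $Gz+\tau$ that lie within $2\cdot2^{-t}\Lambda^{-2}$ of $2^{-t}\mathbb Z$ for some nonnegative $t\in\{l,j-1,j\}$. By (3), the good records with $z_j=z$ have at most $\nu_l(z):=8^{b(z)}$ different values of $(c_l,V_j)$. The coordinates of $\tau$ are independent, so
$$\mathbb E_\tau\,\nu_l(z)\le(1+84\Lambda^{-2})^\Lambda\le2.$$

Write $h=2^{-j}$, and $s=2^{-i}$ for $i\le j$. We bound three counts over good records, together with their expectations over $(G,G',\tau)$.

1. The number of values of $(c_l,V_j)$ is at most $\sum_z\nu_l(z)$. By (2), its expectation is $\lesssim h^{-d}$.

2. Fix a good record with prediction $\mu$. By (4), the number of those values that share its $c_l$ is at most $\sum_z\nu_l(z)\mathbf 1\{\|z-\mu\|\le3\cdot2^{-l}\}$. The expectation of this sum is $\lesssim(2^{-l}/h)^d$.

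3. By (3), the number of values of $V_j$ in the level-$i$ column of that record is at most $\sum_z\nu_j(z)\mathbf 1\{\|G'(z-\mu)\|_\infty\le2s\}$. Here $G'$ is independent of $\nu_j$, and $\mathbb P(\|G'v\|_\infty\le2s)\le\min\{1,3s^2/\|v\|^2\}$. Summing (2) over dyadic shells, for $d\ge2$ the expectation is
$$\lesssim\sum_{t\in\{s,2s,\dots,2\}}(t/h)^d(s/t)^2\lesssim s^2h^{-d}.$$

Apply Markov's inequality and a union bound over the $O(J^2)$ pairs of levels. With probability at least $0.99$ over $(G,G',\tau)$:

**(c)** the three sums, averaged over $\mu$, satisfy the three stated bounds for all levels.

We now fix $(G,G',\tau)$ satisfying (a)–(c), and replace the law of a record by its conditional law given that it is good. This changes the rejection probability by at most $1/N$, and it at most doubles the averages in (c). The hypotheses of Lemma 4.2 now hold. From here on, $\mathbb P$ and $\mathbb E$ refer to this law.

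### B.3 One level carries the signal

Under the original law, some admissible $f$ has $\mathbb E\langle f(\mu),Z\rangle\ge3\varepsilon/4$. By (a), this expectation is at least $\varepsilon/2$ under the new law.

Let $J'\le J$ be the first level with $2^{-J'}\le\varepsilon/16$. Set $f_j=\mathbb E[f(\mu)\mid c_j]$ and $f_{-1}=0$. By (4), $\|f_j-f(\mu)\|\le2\cdot2^{-j}$. Thus $f_j-f_{j-1}$ is a function of $V_j$ with norm at most $6\cdot2^{-j}$. Telescoping gives
$$\frac\varepsilon2\le\frac\varepsilon4+\sum_{j\le J'}6\cdot2^{-j}\,\mathbb E\|\mathbb E[Z\mid V_j]\|.$$
Hence there is a level $j$, with $h=2^{-j}\in[\varepsilon/32,1]$, such that
$$\mathbb E\|\mathbb E[Z\mid V_j]\|\ge\eta:=\frac{\varepsilon}{h\Lambda}. \tag{5}$$
We have $\eta\le1$. Refining the key can only increase the left side of (5).

For each design, we now exhibit a run at this level with two properties. With unlimited resources, it rejects with probability at least $0.9$. Its expected use of inputs and of draws is at most $1/100$ of its share. It then exceeds its share with probability at most $0.02$, and the overall power is at least $0.8$.

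Every cost below is $\lesssim$ a maximum of terms that decrease at least like $\varepsilon^{-1/2}$ in $\varepsilon$. It thus suffices to check that these terms are at most $N$ (for inputs) or $T$ (for draws) at $\varepsilon=r$, and then to take $C'$ large. This also ensures $L,n,m\le2^J$. All three are rounded up to powers of two.

### B.4 Uniform design

Take the plain run with $l=j$ and $m\approx h^{-2d/3}$. By (c), $M\lesssim h^{-d}$ and $F\lesssim1$. Lemma 4.1 applies with
$$n\lesssim h^{-2d/3}\eta^{-2}\lesssim\varepsilon^{-2}h^{2-2d/3}\lesssim\varepsilon^{-\max\{2,2d/3\}},$$
and $m$ satisfies the same bound. Each input needs $R_j+1\lesssim\varepsilon^{-2}$ draws. At $\varepsilon=r_{\rm unif}$, these two terms are at most $N$ and $T/N$ respectively.

### B.5 Non-adaptive design

Put $m_0=\min\{N,T^{d/(d+2)}\}$, so that $r_{\rm non}=\max\{r_0,(m_0T^2)^{-1/(2d+4)}\}$.

Take $m=2^{ld}$, where $l\le j$ is the largest level at which the pilot uses at most $1/200$ of each share in expectation. Level $0$ qualifies. The pilot costs $m$ inputs and $\Lambda^72^{l(d+2)}$ draws, so $m\gtrsim\min\{h^{-d},m_0\}$.

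By (c), $M+mF\lesssim h^{-d}$. Lemma 4.1 therefore applies with
$$n\lesssim\varepsilon^{-2}h^2D(h),\qquad D(h):=\max\{h^{-d}m_0^{-1/2},\ h^{-d/2}\}.$$
Maximizing over $h\in[\varepsilon/32,1]$, the main sample costs $\lesssim\max\{\varepsilon^{-2},D(\varepsilon)\}$ inputs and $\lesssim\varepsilon^{-2}D(\varepsilon)$ draws.

It remains to check that $D(r)\le\min\{N,r^2T\}$ for $r=r_{\rm non}$.

- Suppose $m_0\ge r^{-d}$. Then $D(r)\le r^{-d}$, while $N\ge r^{-d}$ and $T\ge r^{-d-2}$.
- Suppose $m_0<r^{-d}$. Then $D(r)=r^{-d}m_0^{-1/2}\le r^2T$ by the definition of $r$. If $m_0=N$, then $D(r)\le N$ because $r\ge N^{-3/(2d)}$. If $m_0=T^{d/(d+2)}$, then $r^2T<m_0\le N$.

### B.6 Adaptive design

Predictions of dimension $1$ also have dimension $2$, and $r_{\rm ad}=N^{-1/2}$ in both cases. We may thus assume $d\ge2$. Fix $\theta\in[0,1]$, and take $i=\lfloor\theta j\rfloor$, so that $h^\theta\le s\le2h^\theta$.

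Let $\mathcal E_*$ and $M_*$ be the signal and the number of keys under the conditional law given the anchor's column. By (5) and (c),
$$\mathbb E\mathcal E_*\ge\eta,\qquad\mathbb EM_*\le\bar M\quad\text{for some }1\le\bar M\lesssim s^2h^{-d}.$$

Since $\mathcal E_*\le2$, we have $\mathcal E_*\le\eta/2+\sum_t2t\,\mathbf 1\{\mathcal E_*\ge t\}$, where $t$ ranges over the powers of two in $(\eta/4,1]$. There are at most $\Lambda/4$ of these. So one of them satisfies
$$\mathbb P(\mathcal E_*\ge t)\ge p:=\frac{\eta}{t\Lambda}.$$
By Markov's inequality, with probability at least $p/2$ the anchor has both $\mathcal E_*\ge t$ and $M_*\le M':=2\bar M/p$.

Choose $m\approx M'^{2/3}$, $n\approx3C_0\Lambda M'^{2/3}t^{-2}$ and $L\approx10/p$. Lemma 4.1 applies to such a column, with $F=1$. The run therefore fails to reject with probability at most $(1-0.45p)^L<0.1$. The expected number of accepted inputs is
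$$L(n+m)\lesssim\bar M^{2/3}p^{-5/3}t^{-2}\lesssim\bar M^{2/3}\eta^{-2}\lesssim s^{4/3}h^{2-2d/3}\varepsilon^{-2}.$$

By Lemma 4.2, each costs $\lesssim s^{-2}$ inputs. Each also costs $\lesssim h^{-2}$ draws, including those that refine it to level $j$. The cost of the anchors is absorbed in these bounds. Since $d\ge2\theta$, the totals are
$$
\begin{aligned}
\text{inputs}&\lesssim\varepsilon^{-2}h^{2-2(d+\theta)/3}\lesssim\varepsilon^{-\max\{2,\,2(d+\theta)/3\}},\\
\text{draws}&\lesssim\varepsilon^{-2}h^{(4\theta-2d)/3}\lesssim\varepsilon^{-(2d+6-4\theta)/3}.
\end{aligned}
$$

Let $r=r_{\rm ad}$. If $d=2$, take $\theta=1$. Both terms then equal $r^{-2}=N\le T$.

If $d\ge3$, define $\theta$ by $r^{-2(d+\theta)/3}=\min\{N,r^{-2(d+1)/3}\}$, which is possible because $r^{-2d/3}\le N$. The input term is at most $N$. If $\theta=1$, the draw term equals the input term, so it is at most $T$. If $\theta<1$, the draw term equals $r^{-2d-2}/N^2\le T$. ∎

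## C. Proof of Theorem 3.1(ii)

Constants in this appendix depend only on $d$ and on the affinely independent features $\phi(y_0),\dots,\phi(y_d)$. In each case we build a prior on perfectly accurate models, and a prior on alternatives that have large $\Delta$ with probability at least $0.99$. We show that the laws of the test's observations are within $1/2$ in total variation. This is incompatible with level $0.05$ and power $0.8$.

### C.1 Hiding a sign from short samples

Let $\kappa=1/(2d+2)$ and $\Theta=[0,\kappa/d]^d$. For $x\in\Theta$, put
$$q_x(y_a)=2\kappa+x_a\quad(1\le a\le d),\qquad q_x(y_0)=2\kappa-\textstyle\sum_ax_a .$$
All these probabilities are at least $\kappa$. The embeddings of the $q_x$ lie in an affine space of dimension $d$, so they are $(3^d,d)$-dimensional. They are also at distance at least $c\|x-x'\|$ from each other. Let $w=\mathbf 1_{y_1}-\mathbf 1_{y_0}$.

The bound $cN^{-1/2}$ is a two-point argument. Take the constant model $q_0$, and let $Y$ follow either $q_0$ or $q_0+bN^{-1/2}w$, with $b$ a small constant. The KL divergence between the samples is $O(b^2)$. A constant $f$ gives $\Delta\ge cbN^{-1/2}$ in the second case.

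For the other bounds, set $K=2\lceil\log_2N\rceil+100$ and $c_1=\kappa/(d+d^2)$.

**Lemma C.1.** Let $\nu$ be a signed measure of variation norm at most $2$ on a cube of side $\delta$ in $\Theta$. Suppose that $\nu$ annihilates the polynomials of degree less than $K$. If $R\delta^2\le c_1$, then
$$\Big\|\int q_x^{\otimes R}\,d\nu(x)\Big\|_1\le\frac1{1000N}.$$

*Proof.* Let $a$ be a corner of the cube, and put $\beta(x,x')=\sum_y(q_x-q_a)(q_{x'}-q_a)/q_a$. This function is affine in each argument, and $|\beta|\le\delta^2/c_1$. By Cauchy–Schwarz with respect to $q_a^{\otimes R}$, the squared norm is at most $\iint(1+\beta)^R\,d\nu\,d\nu$. In the binomial expansion, the terms of order less than $K$ vanish. The rest sum to at most $4\sum_{l\ge K}1/l!\le8/K!\le(1000N)^{-2}$. ∎

**Cells.** Fix $h\le\kappa/d$. A *cell* is a point $a\in2h\mathbb Z^d$ with $a+[0,h]^d\subset\Theta$. The number of cells is of order $h^{-d}$. Each cell carries a sign $\gamma_a\in\{0,\pm1\}$.

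An input in cell $a$ has a hidden $\xi\sim\mathrm{Bin}(K,1/2)$, and its prediction is $q_x$ with $x=a+(h\xi/K)e_1$. Its real sequence $Y$ has law $q_x(1+\gamma_a\psi)$, where
$$\psi=(-1)^\xi\frac{\kappa\,w(Y)}{4q_x(Y)},\qquad|\psi|\le\tfrac14 .$$
If all signs are zero, the model is perfectly accurate.

Distinct values of $x$ are at least $h/K$ apart. The scalar function $c(h/K)\gamma_a(-1)^\xi$ of the embedding therefore extends to a $1$-Lipschitz function on $\mathcal H$ bounded by $1$. Multiplying it by the unit vector along $\phi(y_1)-\phi(y_0)$ shows that
$$\Delta\ge c\,(h/K)\,\mathbb P(\gamma_a\ne0). \tag{6}$$

**Prefixes.** The *prefix* of a record consists of $Y$ and the first $\lfloor c_1/h^2\rfloor$ draws. An input is *deep* if the test reads beyond its prefix. There are at most
$$B=\min\{N,\ h^2T/c_1\}$$
deep inputs.

Given its cell, a record has density $1+\gamma_a\psi$ with respect to its law $\mathbb P_0$ under $\gamma_a=0$. The $K$-th finite difference of a polynomial of degree less than $K$ vanishes. Hence the signed measure $\mathbb E[(-1)^\xi\delta_x]$ satisfies the hypotheses of Lemma C.1, which gives
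$$\mathbb E_0\big|\mathbb E_0[\psi\mid\text{prefix}]\big|\le\frac1{1000N}.$$

We replace the density of each record by $1+\gamma_a\psi'$, where $\psi'=\psi-\mathbb E_0[\psi\mid\text{prefix}]$. This moves the whole experiment by at most $0.001$ in total variation. After the replacement:

$(\ast)$ Given the cell, the prefix has the same law for every sign. Given the cell and the prefix, the rest of the record has density $1+\gamma_a\psi'$, where $|\psi'|\le1/2$ and $\psi'$ has conditional mean zero.

**Uniform design.** Use a single cell with $\gamma\in\{0,1\}$ and $h=\min\{\kappa/d,(c_1N/T)^{1/2}\}$. No input is deep, so the two modified experiments coincide. By (6), $\varepsilon^*\ge c(N/T)^{1/2}/K$.

### C.2 Adaptive designs

Use all $M$ cells, and let $\pi=400N/M$. Assume for now that
$$\pi\le1/4,\qquad\pi^2B\le1/200. \tag{7}$$

Independently, each cell is a *decoy* with probability $\pi$ and is *light* otherwise. Give decoys the weight $\lambda_a=1$ and light cells the weight $\lambda_a=\pi$. Inputs fall in cells with probabilities proportional to these weights. Under the null, all signs are zero. Under the alternative, light cells receive independent uniform signs $\pm1$, and decoys keep sign zero.

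By Chebyshev's inequality, there are at most $2M\pi$ decoys with probability at least $0.99$. The light cells then carry mass at least $1/6$, and (6) gives $\Delta\ge ch/K$.

Generate independent $\mathrm{Poisson}(\lambda_a)$ numbers of inputs in the cells, order them at random, and give the first $N$ to the test. Since $\sum_a\lambda_a\ge400N$, there are enough inputs with probability at least $0.99$. This step costs at most $0.02$ in total variation.

Reveal the cell and prefix of every generated input. By $(\ast)$, this information has the same law under both hypotheses. Given it, the cells remain independent. A cell containing $n$ inputs is light with posterior probability
$$\rho(n)\le\frac{e^{-\pi}\pi^n}{\pi e^{-1}}\le e\pi^{n-1}.$$

When the test first reads beyond a prefix in some cell, reveal all the records of that cell. This happens at most $B$ times. For such a cell, the likelihood ratio of the new information is
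$$1+\rho(n)\Big(\mathbb E_{\gamma=\pm1}\prod_{b=1}^n(1+\gamma\psi'_b)-1\Big).$$
It equals $1$ if $n\le1$. If $n\ge2$, it differs from $1$ by at most $e\pi^{n-1}(3/2)^n\le7\pi$.

Since KL is at most $\chi^2$, the chain rule bounds the total KL divergence by $49\pi^2B$, however the cells are chosen. By (7) and Pinsker's inequality, the total variation is less than $1/2$ after adding the earlier errors.

It remains to choose $h$. Recall that $\pi$ is of order $Nh^d$, and let $b$ be a small constant.

- For $h=bN^{-3/(2d)}$, condition (7) holds with $B=N$. The argument then allows every record to be revealed, including its prediction. Together with the two-point bound, this proves the claim about $r_0$.
- For $d\ge2$ and $h=b(N^2T)^{-1/(2d+2)}$, we have $\pi^2B=O(N^2Th^{2d+2})=O(b^{2d+2})$. Because $T\ge N$, we also have $\pi=O(b^dN^{1-3d/(2d+2)})=O(b^d)$. So (7) holds.

For $d=1$, the term $(N^2T)^{-1/4}$ is at most $r_0$. This proves the adaptive lower bound. The bound in terms of $r_0$ applies to all designs.

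### C.3 Non-adaptive designs

Let $m_0=\min\{N,T^{d/(d+2)}\}$, $m=\lceil m_0\rceil$ and $r=(m_0T^2)^{-1/(2d+4)}$. Since $T\ge m_0^{(d+2)/d}$, we have $r\le m_0^{-1/d}$. We must show that $\varepsilon^*\ge cr/K^3$. The priors below do not depend on the allocation, so we may condition on it.

The difficulty is that many short samples could locate the decoys. We therefore spread each decoy over a set of cells that short samples cannot distinguish from other such sets.

**Blocks and classes.** Let $\delta=b_1m_0^{-1/d}$. The constant $b_1$ is small enough that $2b_1^2\le c_1$ and that $\Theta$ contains $m$ cubes of the grid $\delta\mathbb Z^d$. We call these cubes *blocks*. For a large constant $b_2\ge2$, set
$$F_1=\lceil b_2Km_0^{-1/d}/r\rceil,\qquad F=F_1^d,\qquad h=\frac{\delta}{2KF_1}.$$
Then $F\ge2K$, $F\ge b_2K/(m_0r^d)$ and $cr/K^2\le h\le r$.

Let $\Gamma$ be a sum of $K$ independent uniform vectors in $\{0,\dots,F_1-1\}^d$. A *class* is a residue $t\in(\mathbb Z/F_1)^d$. An input of class $t$, in the block with origin $o$, is placed in the cell $o+2h\Gamma$, with $\Gamma$ conditioned on $\Gamma\equiv t$. Different classes and blocks use disjoint cells.

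All classes have the same moments of degree less than $K$. To see this, expand $\mathbf 1\{\Gamma\equiv t\}$ in characters of $(\mathbb Z/F_1)^d$. A monomial of degree less than $K$ in the $K$ summands omits one of them. Every nontrivial character has mean zero on that summand, so only the trivial character contributes.

**Priors.** Independently in each block, choose a uniformly random set $D$ of $K$ decoy classes, and call the other classes light. An input picks a uniform block. It then picks a uniform decoy class with probability $1/2$, and a uniform light class otherwise.

Under the null, all signs are zero. Under the alternative, each light class of each block receives an independent uniform sign $\pm1$, shared by its cells. By (6), $\Delta\ge ch/K\ge c'r/K^3$.

**Removing short samples.** Call an input *short* if its number $R$ of draws satisfies $(R+1)\delta^2\le c_1$, and *long* otherwise. Deep inputs are long. The number of long inputs is at most
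$$\min\{N,\ 2T\delta^2/c_1\}\le\min\{N,\ Tm_0^{-2/d}\}\le m .$$

By $(\ast)$, the observations for a short input are $R+1$ draws from $q_x$. By Lemma C.1, we may generate them as if the input belonged to class $0$ of its block, at a total cost of $0.001$ in total variation. They are then independent of the decoys, the signs and the other inputs, and can be dropped.

**Long inputs.** Reveal their blocks, classes, cells and prefixes. This information has the same law under both hypotheses, and the blocks are independent given it. Except with probability $m/(K/2)!\le0.01$, every block contains at most $K/2$ long inputs. We work on that event.

We claim that a class $t$ containing at least two long inputs is light with posterior probability at most $8K/F$. Given a set $D\not\ni t$, replace one of its unoccupied members by $t$ to obtain a set $D'$. There are at least $K/2$ ways of doing so, and each $D'$ arises at most $F$ times. The likelihood of $D$ is at most $(K/(F-K))^2\le(2K/F)^2$ times that of $D'$. The posterior probability is thus at most $(2F/K)(2K/F)^2=8K/F$.

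Finally, reveal the full records of the deep inputs, and consider a block containing $b$ of them. Given $D$, its likelihood ratio is the average of $\prod(1+\gamma\psi')$ over the signs. This average equals $1$ unless some light class contains two deep inputs, and it always lies in $[0,(3/2)^b]$. Averaging over the posterior of $D$, the likelihood ratio differs from $1$ by at most
$$(3/2)^b\,b\,(8K/F)\,\mathbf 1\{b\ge2\}.$$

There are at most $B'=\min\{B,m\}$ deep inputs. For $b\ge2$, a block contains exactly $b$ of them with probability at most $(B'/m)^2/b!$. Summing the $\chi^2$ divergences over blocks, the expected conditional KL divergence on our event is at most
$$m\Big(\frac{B'}{m}\Big)^2\Big(\frac{8K}{F}\Big)^2\sum_{b\ge2}\frac{b^2(9/4)^b}{b!}\le C\,\frac{K^2h^4T^2}{mF^2}\le\frac{C\,m_0T^2r^{2d+4}}{b_2^2}=\frac C{b_2^2}.$$
Here $C$ does not depend on $b_2$. For $b_2$ large, Pinsker's inequality and the earlier errors give a total variation below $1/2$. ∎

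## D. Proof of Corollary 6.1

By Corollary 3.2, it suffices to prove $\Delta/3\le\mathrm{dCE}\le5k\Delta$.

Let $Q'$ be calibrated and let $f$ be admissible. Since $\mathbb E\langle f(Q'),\phi(Y)-Q'\rangle=0$,
$$\mathbb E\langle f(\mu),\phi(Y)-\mu\rangle=\mathbb E\langle f(\mu)-f(Q'),\phi(Y)-\mu\rangle+\mathbb E\langle f(Q'),Q'-\mu\rangle\le3\,\mathbb E\|Q'-\mu\|_1 .$$
This proves the first inequality.

For the second, let $W_1$ be the Wasserstein distance between the laws of $(\mu,Y)$ and $(\mu,\tilde Y)$, for the metric $\|\mu-\mu'\|+\mathbf 1\{y\ne y'\}$. Any $1$-Lipschitz function $g$ on this space can be shifted so that $|g|\le3$. Then $f=(g(\cdot,y))_y/(3\sqrt k)$, composed with the projection onto the simplex, is admissible. Kantorovich duality gives $W_1\le3\sqrt k\,\Delta$.

Take an optimal coupling of $(\mu,Y)$ with a copy $(\mu',Y')$ of $(\mu,\tilde Y)$, and set $Q'=\mathbb E[\phi(Y)\mid\mu']$. This predictor is calibrated. Since $\mathbb E[\phi(Y')\mid\mu']=\mu'$,
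$$\mathbb E\|Q'-\mu\|\le\sqrt2\,\mathbb P(Y\ne Y')+\mathbb E\|\mu'-\mu\|\le\sqrt2\,W_1 .$$
Passing to the $\ell_1$ norm gives $\mathrm{dCE}\le3\sqrt2\,k\Delta\le5k\Delta$. ∎
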